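# Which Spectral Graph Filters Survive a Receptive Field Mask?

Claude

*Autonomous unpublished manuscript*

## Abstract

The GNNML3 model of Balcilar et al. designs a convolution support in the spectral domain, then makes it local by erasing the entries between nodes more than $r$ hops apart. In this paper, we ask whether the masked support still acts like the designed filter, and we answer in operator norm. Over all graphs, the error is finite if and only if the frequency response is an absolutely convergent power series around the middle of the spectrum. We compute this error exactly for $r\ge2$, and within a factor 8 for $r=1$. For the mid-band Gaussian of parameter $b$ under the one-hop mask, it equals $\sinh b$, although the filter has gain at most 1. On graphs of maximum degree $\Delta$, enlarging the receptive field can increase the error exponentially, and the threshold is analyticity in an explicit ellipse. In contrast, on planar and other minor-free graphs, masking matches the best polynomial filter up to a factor polynomial in $r$. Finally, a subgraph-closed class keeps every masked filter bounded at every radius if and only if it has bounded expansion.

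## 1. Introduction

Spectral design lets a Graph Neural Network (GNN) choose the frequencies that its convolutions keep. However, a function of the graph Laplacian is generally a dense matrix, while message passing needs a local one. The usual solution replaces the frequency response by a polynomial of degree $r$ (Hammond et al., 2011; Defferrard et al., 2016). The resulting error is bounded by a scalar approximation error, whatever the graph.

Balcilar et al. (2021) proposed another solution. Their GNNML3 model computes the exact filter and multiplies it element-wise by a receptive field mask. This product takes the model beyond the 1-WL test. They choose Gaussian responses so that each support is sensitive to one band of the spectrum. Their analysis describes the support before masking, and does not say what remains of the filter afterwards.

The closest results come from numerical linear algebra. Benzi & Razouk (2007) studied the truncation of matrix functions with exponentially decaying entries. Frommer et al. (2021, Theorem 3.3) proved that truncation by graph distance converges uniformly when the spheres of the graphs grow polynomially. They also showed that bounded degree is not enough in the 1-norm, using a matrix with entries $q^{\mathrm{dist}(u,v)}$ on trees. In the GNN literature, Levie et al. (2019) bound the decay of each column of a rational filter. These results give sufficient conditions for locality. They do not characterize the filters or the graphs for which masking is accurate.

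In this paper, we obtain (i) the filters whose masked supports are bounded over all graphs, with the worst-case error, (ii) the convergence threshold and rate on bounded-degree graphs, (iii) near-optimal convergence on minor-free graphs, with no assumption on growth or degrees, and (iv) the subgraph-closed classes on which all masked filters are bounded.

Section 2 defines the masking error, and Section 3 collects the known results that we use. Section 4 characterizes the filters and Section 5 the graphs. Examples and a conclusion follow.

## 2. Masked Spectral Convolution Supports

Graphs are finite and simple, and isolated nodes are discarded. Let $A$ be the adjacency matrix, $D$ the diagonal matrix of the degrees $d_u$, and
$$N=D^{-1/2}AD^{-1/2}=I-L,$$
where $L$ is the normalized Laplacian. A frequency response $\Phi$ on $[0,2]$ gives $\Phi(L)=\varphi(N)$ with $\varphi(x)=\Phi(1-x)$. We call *filter* any continuous $\varphi:[-1,1]\to\mathbb R$. We write $\|\varphi\|_\infty$ for its maximum modulus, $\|\cdot\|$ for the Euclidean and spectral norms, and $\odot$ for the element-wise product.

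The mask $M_r$ has entry 1 where $\mathrm{dist}(u,v)\le r$ and 0 elsewhere, so $M_1=A+I$. Its complement is $\overline M_r=\mathbf 1\mathbf 1^\top-M_r$. With this mask, the preprocessing step of GNNML3 outputs the supports $M_r\odot\varphi(N)$.

**Definition 1.** For $r\ge1$, the *masking error* of $\varphi$ on a class $\mathcal C$ of graphs is
$$\varepsilon_r(\varphi,\mathcal C)=\sup_{G\in\mathcal C}\big\|\varphi(N)-M_r\odot\varphi(N)\big\|=\sup_{G\in\mathcal C}\big\|\overline M_r\odot\varphi(N)\big\|.$$
We write $\varepsilon_r(\varphi)$ when $\mathcal C$ contains all graphs.

Since $\|\varphi(N)\|\le\|\varphi\|_\infty$, a large error means that the masked support amplifies some signal. Our baseline is the error of the best polynomial filter with the same receptive field,
$$E_r(\varphi)=\min_{\deg p\le r}\|\varphi-p\|_\infty .$$

Two elementary facts are used throughout. First, $\overline M_r\odot p(N)=0$ if $\deg p\le r$. Second, $\|X\|\le\|Y\|$ whenever $|X_{uv}|\le Y_{uv}$ for all $u,v$.

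## 3. Characterization of Smooth Filters and Sparse Graphs

The *Bernstein ellipse* of $[-\theta,\theta]$ with parameter $R>1$ is the open region bounded by $\{\theta(w+w^{-1})/2:|w|=R\}$.

**Remark 1.** For a function analytic on $[-\theta,\theta]$, the errors $e_k$ of best uniform approximation by polynomials of degree $k$ satisfy $\limsup e_k^{1/k}=1/R$. Here $R$ is the supremum of the parameters of the Bernstein ellipses to which the function extends holomorphically (Bernstein's theorem, see DeVore & Lorentz, 1993).

**Definition 2.** Given a linear order on the nodes, $W_s(u)$ is the set of nodes $w$ joined to $u$ by a path of length at most $s$ whose smallest node is $w$. The *weak coloring number* $\mathrm{wcol}_s(G)$ is the minimum over all orders of $\max_u|W_s(u)|$.

**Remark 2.** Each of the following conditions is equivalent to $\mathcal C$ having *bounded expansion* (Dvořák, 2007; Zhu, 2009; see Nešetřil & Ossona de Mendez, 2012).

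- (a) For every $s$, $\mathrm{wcol}_s$ is bounded on $\mathcal C$.
- (b) For every $\ell$, there is a bound on the average degree of the graphs $H$ such that some member of $\mathcal C$ contains a subdivision of $H$ with paths of length at most $\ell$.

**Remark 3.** If $G$ has no $K_h$ minor and $h\ge4$, then $\mathrm{wcol}_s(G)\le\binom{s+h-2}{h-2}(h-3)(2s+1)$ (van den Heuvel et al., 2017).

**Remark 4.** If $G$ has no $K_h$ minor, its balls have VC-dimension at most $h-1$ (Chepoi et al., 2007; Bousquet & Thomassé, 2015). By the Sauer–Shelah lemma, they have at most $(k+1)^{h-1}$ distinct intersections with any set of $k$ nodes.

## 4. How Faithful are Masked Supports?

All proofs are in Appendix A. Let $\mathcal A$ be the set of filters that satisfy $\varphi(x)=\sum_ka_kx^k$ on $[-1,1]$ with $\sum_k|a_k|<\infty$. This is an expansion of $\Phi$ around $\lambda=1$. For $\varphi\in\mathcal A$, put
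$$R_r(x)=\sum_{k>r}a_kx^k,\qquad\tau_r=\sum_{k>r}|a_k|.$$

**Theorem 1.** *For every $r\ge1$, $\varepsilon_r(\varphi)$ is finite if and only if $\varphi\in\mathcal A$. In that case,*
$$\varepsilon_r(\varphi)=\tfrac12\big(\tau_r+\|R_r\|_\infty\big)\qquad\text{for }r\ge2.$$
*For $r=1$ we have $\tau_1/8\le\varepsilon_1(\varphi)\le\frac12(\tau_1+\|R_1\|_\infty)$, with equality on the right when $\varphi$ is even.*

Thus, in the worst case, masking is governed by the Taylor series of the response. A single complex pole in the unit disc makes the masked support unbounded at every radius. This is reminiscent of the theorem of Helson et al. (1959) that only analytic functions operate on Fourier transforms. The difficulty here is that one graph has to supply both the Laplacian and the mask.

Adding disjoint edges to a graph does not change its error, so Theorem 1 also holds for graphs with no more edges than nodes. However, its proof uses nodes of large degree. We therefore consider the class $\mathcal D_\Delta$ of graphs of maximum degree at most $\Delta\ge3$.

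Put $q=\Delta-1$ and $\theta=2\sqrt q/\Delta$. For $\rho>q^{-1/2}$, let $\mathcal E_\rho$ be the Bernstein ellipse of $[-\theta,\theta]$ with parameter $\rho\sqrt q$. Its semi-axes are $(q\rho\pm\rho^{-1})/\Delta$. In particular, $\mathcal E_1$ has semi-axes $1$ and $1-2/\Delta$.

**Theorem 2.** *Let $\varphi$ be real-analytic on $[-1,1]$. Let $\rho_*$ be the supremum of the $\rho$ such that the restriction of $\varphi$ to $[-\theta,\theta]$ extends holomorphically to $\mathcal E_\rho$. Then*
$$\limsup_{r\to\infty}\ \varepsilon_r(\varphi,\mathcal D_\Delta)^{1/r}\ \ge\ 1/\rho_*,$$
*with equality if $\rho_*>1$.*

Hence the error decays exponentially if $\rho_*>1$, and grows exponentially along a sequence of radii if $\rho_*<1$. The critical ellipse $\mathcal E_1$ tends to the unit disc of Theorem 1 as $\Delta\to\infty$. Its closure is known as the $\ell^1$-spectrum of the random walk on the $\Delta$-regular tree (see Figà-Talamanca & Picardello, 1983). The theorem shows that it also governs masking in the spectral norm, including on irregular graphs.

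## 5. Masking Beyond Polynomial Growth

The lower bound in Theorem 2 comes from graphs whose balls grow exponentially. The next theorem shows that growth alone does not cause divergence, since it covers all trees and all planar graphs.

**Theorem 3.** *Let $\mathcal M_h$ be the class of graphs with no $K_h$ minor, where $h\ge4$. There is a constant $C_h$ such that, for every filter $\varphi$ and every $r\ge1$,*
$$E_r(\varphi)\ \le\ \varepsilon_r(\varphi,\mathcal M_h)\ \le\ C_h\,r^{(h-1)(h+2)/2}\,E_r(\varphi).$$

On these graphs, masked supports converge for every infinitely differentiable response. For analytic responses, they have the same exponential rate as the best polynomial filters. The last theorem determines where all masked filters remain at least bounded.

**Theorem 4.** *Let $\mathcal C$ be closed under taking subgraphs. Then $\varepsilon_r(\varphi,\mathcal C)$ is finite for every $r\ge1$ and every filter $\varphi$ if and only if $\mathcal C$ has bounded expansion.*

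Esperet et al. (2022) found the same boundary for deciding $\mathrm{dist}(u,v)\le r$ from constant-size random labels. We borrow their use of weak coloring numbers to describe $M_r$. By inclusion–exclusion, their description already gives the "if" part of Theorem 4, with a bound exponential in the weak coloring number. Theorem 3 needs a polynomial bound. The "only if" part needs a matrix that is amplified by the mask and is also a filter of the same graph.

## 6. Worked Examples

We apply the theorems to three questions. All values follow from the formulas above, and no experiment was run.

**Q1: How large can the error of the GNNML3 supports be?** These supports use $\Phi(\lambda)=e^{-b(\lambda-f)^2}$. The middle band $f=1$ gives the even filter $\varphi(x)=e^{-bx^2}$, with $\tau_1=e^b-1$ and $\|R_1\|_\infty=1-e^{-b}$. Therefore
$$\varepsilon_1(\varphi)=\sinh b.$$
Balcilar et al. (2021) use $M_1$ and $b=5$, for which this is about $74.2$.

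The error is exponential in $b$ for every band $f\in[0,2]$. Indeed, at a point of the unit circle with real part $(1-f)/2$, we have $|\varphi|=e^{b(1-(1-f)^2/2)}\ge e^{b/2}$. Since $|a_0|\le1$ and $|a_1|\le\sqrt b$, we get $\varepsilon_1(\varphi)\ge(e^{b/2}-1-\sqrt b)/8$.

**Q2: How large must the receptive field be?** The heat kernel $e^{-s\lambda}$ has $a_k=e^{-s}s^k/k!$, so its error is at most a Poisson tail. For the mid-band Gaussian, $\tau_r=\sum_{2k>r}b^k/k!$, so the error is at least $1/2$ for all $r<2\lfloor b\rfloor$. By Jackson's theorem, a polynomial filter reaches any fixed accuracy with $r=O(\sqrt b)$.

**Q3: How much does the graph class matter?** Consider the band-pass response $\Phi(\lambda)=1/(1+25(\lambda-1)^2)$. Its filter is Runge's function, with poles $\pm i/5$. For $\Delta=3$, the number $\rho_*$ solves $(2\rho-\rho^{-1})/3=1/5$. Table 1 gives the result.

*Table 1. Masking error of Runge's band-pass filter.*

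| Graph class | Error | Source |
|---|---|---|
| All graphs | $\varepsilon_r=\infty$ for every $r$ | Theorem 1 |
| Maximum degree 3 | $\limsup\varepsilon_r^{1/r}\ge20/(3+\sqrt{209})\approx1.146$ | Theorem 2 |
| Planar | $\limsup\varepsilon_r^{1/r}=5/(1+\sqrt{26})\approx0.820$ | Theorem 3 |

The lower bound in Theorem 3 only uses cycles, so both of its bounds apply to planar graphs.

## 7. Conclusion

Whether a masked support keeps its spectral design depends on the complex extension of the response and on the structure of the graph. Heat kernels can be masked on any graph. Band-pass filters can be strongly amplified, and a larger receptive field can make this worse even at degree 3. Excluding a minor restores the exponential rate of polynomial filters.

These are worst-case statements about the designed supports of the normalized Laplacian, before GNNML3 applies its trainable maps to them. We have not determined the exact one-hop error of a general non-even filter, the borderline case $\rho_*=1$, or the best exponent in Theorem 3.

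## References

- Alon, N., Benjamini, I., Lubetzky, E., and Sodin, S. Non-backtracking random walks mix faster. *Commun. Contemp. Math.*, 2007.
- Balcilar, M., Héroux, P., Gaüzère, B., Vasseur, P., Adam, S., and Honeine, P. Breaking the limits of message passing graph neural networks. *ICML*, 2021.
- Benzi, M. and Razouk, N. Decay bounds and O(n) algorithms for approximating functions of sparse matrices. *Electron. Trans. Numer. Anal.*, 2007.
- Bousquet, N. and Thomassé, S. VC-dimension and Erdős–Pósa property. *Discrete Math.*, 2015.
- Chepoi, V., Estellon, B., and Vaxès, Y. Covering planar graphs with a fixed number of balls. *Discrete Comput. Geom.*, 2007.
- Defferrard, M., Bresson, X., and Vandergheynst, P. Convolutional neural networks on graphs with fast localized spectral filtering. *NeurIPS*, 2016.
- DeVore, R. and Lorentz, G. *Constructive Approximation*. Springer, 1993.
- Dvořák, Z. *Asymptotical Structure of Combinatorial Objects*. PhD thesis, Charles University, 2007.
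- Erdős, P. and Sachs, H. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- Esperet, L., Harms, N., and Kupavskii, A. Sketching distances in monotone graph classes. *APPROX/RANDOM*, 2022.
- Figà-Talamanca, A. and Picardello, M. *Harmonic Analysis on Free Groups*. Dekker, 1983.
- Frommer, A., Schimmel, C., and Schweitzer, M. Analysis of probing techniques for sparse approximation and trace estimation of decaying matrix functions. *SIAM J. Matrix Anal. Appl.*, 2021. arXiv:2009.01589.
- Hammond, D., Vandergheynst, P., and Gribonval, R. Wavelets on graphs via spectral graph theory. *Appl. Comput. Harmon. Anal.*, 2011.
- Helson, H., Kahane, J.-P., Katznelson, Y., and Rudin, W. The functions which operate on Fourier transforms. *Acta Math.*, 1959.
- Joret, G. and Rambaud, C. Neighborhood complexity of planar graphs. arXiv:2302.12633, 2023.
- Kesten, H. Symmetric random walks on groups. *Trans. Amer. Math. Soc.*, 1959.
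- Levie, R., Monti, F., Bresson, X., and Bronstein, M. CayleyNets: Graph convolutional neural networks with complex rational spectral filters. *IEEE Trans. Signal Process.*, 2019.
- Nešetřil, J. and Ossona de Mendez, P. *Sparsity*. Springer, 2012.
- van den Heuvel, J., Ossona de Mendez, P., Quiroz, D., Rabinovich, R., and Siebertz, S. On the generalised colouring numbers of graphs that exclude a fixed minor. *European J. Combin.*, 2017.
- von Below, J. A characteristic equation associated to an eigenvalue problem on $c^2$-networks. *Linear Algebra Appl.*, 1985.
- Zhu, X. Colouring graphs with bounded generalized colouring number. *Discrete Math.*, 2009.

## A. Proofs of Theorems

### A.1. Theorem 1

The first lemma realizes a prescribed pattern as the complement of a mask, while barely changing the filter.

**Lemma 1.** *Let $H$ be a graph and $Z$ a symmetric 0/1 matrix indexed by its nodes. Then $\|Z\odot\varphi(N_H)\|\le\varepsilon_r(\varphi)$ in each of the following cases.*

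- *(a) $r\ge2$, and $Z_{uv}=0$ whenever $\mathrm{dist}_H(u,v)\le r$.*
- *(b) $r=1$, and $Z$ has zero diagonal and is supported on $U\times U$ for an independent set $U$.*

*Proof.* In case (a), put $U=V(H)$. We build graphs $G_s$ containing disjoint node sets $V_u$, $u\in V(H)$. Let $J$ be the isometry whose columns are $\mathbf 1_{V_u}/\sqrt{|V_u|}$. We will ensure that

1. $\|N_{G_s}J-JN_H\|\to0$ as $s\to\infty$;
2. for $u,v\in U$, the matrix $\overline M_r(G_s)$ is constant and equal to $Z_{uv}$ on $V_u\times V_v$.

Property 1 gives $J^\top p(N_{G_s})J\to p(N_H)$ for every polynomial $p$, and then for $\varphi$ by uniform approximation. By property 2, the matrices $J^\top(\overline M_r\odot\varphi(N_{G_s}))J$ and $Z\odot(J^\top\varphi(N_{G_s})J)$ have the same $U\times U$ block. The first has norm at most $\varepsilon_r(\varphi)$, so the lemma follows.

*Construction for (a).* Replace each node $u$ by an independent set $V_u$ of size $s$, and each edge by a complete bipartite graph. For each pair $\{u,v\}$ with $Z_{uv}=0$ and $\mathrm{dist}_H(u,v)>r$, add a *connector*. This is a path on $r-1$ new nodes, whose first node is joined to all of $V_u$ and whose last node is joined to all of $V_v$.

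If $Z_{uv}=0$, all pairs in $V_u\times V_v$ are now within distance $r$. For $u=v$, this uses $r\ge2$. Conversely, consider a path of length at most $r$ from $V_u$ to $V_v$. If it crosses a connector from one class to another, the crossing uses all its edges, so this is the connector of $\{u,v\}$. Otherwise the path projects to a walk of length at most $r$ in $H$. In both cases $Z_{uv}=0$, which proves property 2.

The nodes of $V_u$ have degree $sd_u+O(1)$. On their rows, $N_{G_s}J$ and $JN_H$ agree up to factors $1+O(1/s)$. The $O(1)$ connector rows of $N_{G_s}J$ have entries at most $s^{-1/2}$. This proves property 1.

*Construction for (b).* Take $s$ copies of $H$ and identify the copies of each node of $U$. Let $V_u$ be the set of copies of $u$, a singleton if $u\in U$. The degrees in $U$ are multiplied by $s$ and the others are unchanged, so this graph satisfies $NJ=JN_H$ exactly. Now join distinct $u,v\in U$ whenever $Z_{uv}=0$. This gives property 2 and changes $N$ by $O(1/s)$ in norm. ∎

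For $j\in\{2,3\}$, let $H(m,j)$ be the Hamming graph on $\mathbb Z_j^m$, where adjacent words differ in one coordinate. By symmetry, $\varphi(N)_{uv}=g(u-v)$, where $g(w)$ depends only on the number $|w|$ of nonzero coordinates. Put $c_k=\sum_{|w|=k}g(w)$, which also depends on $m$. Note that $|c_k|=\sum_{|w|=k}|g(w)|$.

The character $\chi_y(w)=e^{2\pi i\langle y,w\rangle/j}$ is an eigenvector of $N$ with eigenvalue $\bar z=\frac1m\sum_lz_l$, where $z_l=1$ if $y_l=0$ and $z_l=-1/(j-1)$ otherwise. Let $I_j=[-1/(j-1),1]$. For $t\in I_j$, draw the $y_l$ independently, with all nonzero values equally likely and $\mathbb Ez_l=t$. Then
$$\mathbb E\chi_y(w)=t^{|w|}.\tag{1}$$

**Lemma 2.** *Suppose that $\sum_{k>r}|c_k|$ is bounded in $m$. Then, along a subsequence, $c_k\to a_k$ for every $k$, where $\sum_k|a_k|<\infty$ and $\varphi(t)=\sum_ka_kt^k$ on $I_j$.*

*Proof.* We have $\varphi(\bar z)=\sum_wg(w)\chi_y(w)$, so (1) gives $\sum_kc_kt^k=\mathbb E\varphi(\bar z)$. This is the Bernstein polynomial of $\varphi$ on $I_j$. It is bounded by $\|\varphi\|_\infty$ and tends to $\varphi(t)$ by the law of large numbers.

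It follows that $\sum_{k\le r}c_kt^k$ is bounded on $I_j$ uniformly in $m$, so $c_0,\dots,c_r$ are bounded too. Choose a subsequence along which every $c_k$ converges. Fatou's lemma gives $\sum_k|a_k|<\infty$. Dominated convergence gives the identity for $|t|<1$, and continuity extends it to $I_j$. ∎

*Proof of Theorem 1.* Write $a^+=(|a|+a)/2$, and let $\sigma\in\{-1,1\}$.

**Upper bound.** Let $\varphi\in\mathcal A$, $X=R_r(N)$ and $Y=\sum_{k>r}|a_k|N^k$. Then $\overline M_r\odot\varphi(N)=\overline M_r\odot X$, $|X_{uv}|\le Y_{uv}$ and $\|Y\|\le\tau_r$. For a unit vector $x$,
$$\sigma x^\top(\overline M_r\odot X)x\le\sum_{u,v}(\sigma x_uX_{uv}x_v)^+\le\tfrac12\big(|x|^\top Y|x|+\sigma x^\top Xx\big)\le\tfrac12\big(\tau_r+\|R_r\|_\infty\big).$$
Since the matrix is symmetric, this bounds its norm.

**Lower bound on hypercubes.** Suppose that $\|Z\odot\varphi(N)\|\le\beta<\infty$ on every $H(m,2)$, for every symmetric 0/1 matrix $Z$ that vanishes on pairs at distance at most $r$. We claim that
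$$\varphi\in\mathcal A\quad\text{and}\quad\tfrac12\big(\tau_r+\|R_r\|_\infty\big)\le\beta.\tag{2}$$
Fix $\sigma$ and $y$. Put $Z_{uv}=1$ exactly when $w=u-v$ satisfies $|w|>r$ and $\sigma g(w)\chi_y(w)>0$. Then $\chi_y$ is an eigenvector of $Z\odot\varphi(N)$, with eigenvalue of modulus $\sum_{|w|>r}(\sigma g(w)\chi_y(w))^+$. Averaging over $y$ with (1) gives
$$\tfrac12\sum_{k>r}|c_k|+\tfrac\sigma2\sum_{k>r}c_kt^k\le\beta\qquad(|t|\le1).$$
The case $t=0$ allows us to apply Lemma 2, so $\varphi\in\mathcal A$. For $|t|<1$, pass to the limit by Fatou's lemma and dominated convergence. The supremum over $t$ and $\sigma$ gives (2).

For $r\ge2$, if $\varepsilon_r(\varphi)$ is finite, Lemma 1(a) lets us take $\beta=\varepsilon_r(\varphi)$. This completes that case.

**The one-hop mask.** Suppose that $\beta=\varepsilon_1(\varphi)<\infty$, and let $\varphi_e$ be the even part of $\varphi$. On a bipartite graph, $\varphi_e(N)$ is the block-diagonal part of $\varphi(N)$ with respect to the two sides. Applying Lemma 1(b) to each side of $H(m,2)$ shows that (2) holds for $\varphi_e$. This settles even filters, and gives $\varphi_e\in\mathcal A$ in general.

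Next, the subgroup $U=\{u:\sum_lu_l=0\}$ is an independent set of $H(m,3)$. It contains a fraction $p_k=\frac13\big(1+2(-\frac12)^k\big)$ of the words of weight $k$, and $p_k\ge\frac14$ for $k\ge2$. For distinct $u,v\in U$, put $Z_{uv}=1$ exactly when $\sigma g(u-v)>0$, and put $Z=0$ elsewhere. Then $\mathbf 1_U$ is an eigenvector of $Z\odot\varphi(N)$, and Lemma 1(b) gives
$$\sum_{k\ge2}p_k(\sigma c_k)^+\le\beta.$$
Adding the two signs gives $\sum_{k\ge2}|c_k|\le8\beta$. By Lemma 2, $\varphi$ agrees on $[-\frac12,1]$ with some $\psi\in\mathcal A$ whose tail satisfies $\tau_1\le8\beta$.

The even parts $\varphi_e$ and $\psi_e$ belong to $\mathcal A$ and agree on $[-\frac12,\frac12]$, so they are equal. For $x\le0$, we obtain $\varphi(x)=2\varphi_e(x)-\varphi(-x)=\psi(x)$. Thus $\varphi=\psi$. ∎

### A.2. Theorem 2

Define $F_0=1$, $F_1=x$ and $qF_{k+1}=\Delta xF_k-F_{k-1}$. On $\Delta$-regular graphs, these polynomials describe the non-backtracking walk (see Alon et al., 2007). We need their positivity on irregular graphs too.

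**Lemma 3.** *If $G\in\mathcal D_\Delta$, then $F_k(N)$ has nonnegative entries and norm 1.*

*Proof.* Let $P=D^{-1}A$. Start a walk at $u$ with a uniform first step. After a step from $v'$ to $v$, move to the neighbor $y$ of $v$ with probability
$$\frac1q\Big(\frac\Delta{d_v}-\mathbf 1_{y=v'}\Big).$$
These numbers are nonnegative and sum to 1. The law $\pi_k$ of the $k$-th position satisfies $q\pi_{k+1}=\Delta\pi_kP-\pi_{k-1}$, so it is row $u$ of $F_k(P)$. Hence $F_k(P)$ is stochastic. The symmetric matrix $F_k(N)=D^{1/2}F_k(P)D^{-1/2}$ is therefore nonnegative with spectral radius 1. ∎

*Proof of Theorem 2.* Let $\mu$ be the spectral measure of $N$ at a node of the infinite $\Delta$-regular tree. Its support is $[-\theta,\theta]$ (Kesten, 1959). On this tree, $\pi_k$ is uniform on a sphere of size $n_k$, where $n_0=1$ and $n_k=\Delta q^{k-1}$. Thus $\int F_kF_l\,d\mu=\delta_{kl}/n_k$. Put
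$$\gamma_k=\gamma_k(\varphi)=n_k\int\varphi F_k\,d\mu.$$

**Decay of the coefficients.** We first show that
$$\limsup|\gamma_k|^{1/k}=1/\rho_*.\tag{3}$$
Let $q^{-1/2}<\rho<\rho_*$. By Remark 1, a polynomial of degree less than $k$ approximates $\varphi$ on $[-\theta,\theta]$ within $O((\rho\sqrt q)^{-k})$. It is orthogonal to $F_k$, so the Cauchy–Schwarz inequality gives $|\gamma_k|=O(\sqrt{n_k}\,(\rho\sqrt q)^{-k})=O(\rho^{-k})$.

Conversely, let $\rho>q^{-1/2}$. A boundary point of $\mathcal E_\rho$ has the form $(qw+w^{-1})/\Delta$ with $|w|=\rho$. At this point, the recurrence has characteristic roots $w$ and $1/(qw)$, of moduli $\rho$ and $1/(q\rho)<\rho$. By the maximum principle, $|F_k|=O(\rho^k)$ uniformly on $\mathcal E_\rho$.

If $\rho\limsup|\gamma_k|^{1/k}<1$, the series $\sum_k\gamma_kF_k$ therefore converges uniformly on $\mathcal E_\rho$. Its sum has the same coefficients as $\varphi$ in $L^2(\mu)$, so it equals $\varphi$ on $[-\theta,\theta]$. Hence $\rho\le\rho_*$, which proves (3).

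**Upper bound.** Let $1<\rho<\rho_*$. Then $[-1,1]\subset\mathcal E_\rho$, and the identity theorem gives $\varphi=\sum_k\gamma_kF_k$ on $[-1,1]$. The matrix $\overline M_r\odot F_k(N)$ vanishes for $k\le r$, and has norm at most 1 by Lemma 3. Thus $\varepsilon_r(\varphi,\mathcal D_\Delta)\le\sum_{k>r}|\gamma_k|$, and (3) gives the rate.

**Lower bound.** Let $p$ be a polynomial of degree $m$. Choose a $\Delta$-regular graph of girth greater than $2m$ (Erdős & Sachs, 1963). For $k\le m$, its matrix $F_k(N)$ has row sums 1 and is supported on pairs at distance exactly $k$. So $\mathbf 1$ is an eigenvector of $\overline M_r\odot p(N)$, with eigenvalue $p(1)-\sum_{k\le r}\gamma_k(p)$.

Each row of $M_r$ has at most $\Delta^{r+1}$ ones, which gives
$$\|\overline M_r\odot(\varphi-p)(N)\|\le(1+\Delta^{r+1})\|\varphi-p\|_\infty.$$
Letting $p\to\varphi$ uniformly, we get $\varepsilon_r(\varphi,\mathcal D_\Delta)\ge|\varphi(1)-\sum_{k\le r}\gamma_k|$. Hence $|\gamma_r|\le\varepsilon_r(\varphi,\mathcal D_\Delta)+\varepsilon_{r-1}(\varphi,\mathcal D_\Delta)$, and (3) concludes the proof. ∎

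### A.3. Theorem 3

Let $\Lambda_r(G)=\sup\{\|M_r\odot\varphi(N)\|:\|\varphi\|_\infty\le1\}$. Subtracting from $\varphi$ its best approximation of degree $r$ gives
$$\|\overline M_r\odot\varphi(N)\|\le(1+\Lambda_r(G))\,E_r(\varphi).\tag{4}$$
The *profile* of a node $u$ on a set $S$ is the vector $(\min\{\mathrm{dist}(u,w),r+1\})_{w\in S}$.

**Lemma 4.** *Let $\omega=\mathrm{wcol}_{2r}(G)$. Suppose that at most $\nu$ profiles occur on any set of at most $\omega$ nodes. Then $\|M_r\odot X\|\le\omega\sqrt\nu\,\|X\|$ for every matrix $X$. In particular, $\Lambda_r(G)\le\omega\sqrt\nu$.*

*Proof.* Fix an order attaining $\omega$. Call $w$ a *witness* for $(u,v)$ if $\mathrm{dist}(u,w)+\mathrm{dist}(w,v)\le r$. Then $M_r=\sum_zZ^{(z)}$, where $Z^{(z)}$ is the indicator matrix of the pairs whose smallest witness is $z$.

If $z$ is a witness, so is every node on a shortest path from $u$ or $v$ to $z$. Thus the smallest witness lies in $W_r(u)\cap W_r(v)$. It follows that $Z^{(z)}$ is supported on $U_z\times U_z$, where $U_z=\{u:z\in W_r(u)\}$. Each node belongs to at most $\omega$ sets $U_z$.

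Let $u\in U_z$, let $z$ be a witness for $(u,v)$, and let $w\le z$ be the smallest one. Since $z,w\in W_r(u)$, there is a walk of length at most $2r$ from $z$ to $w$ through $u$ with no node smaller than $w$. So $w\in W_{2r}(z)$. Therefore, for $u\in U_z$, we have $Z^{(z)}_{uv}=1$ exactly when $z$ is the smallest witness *within* $W_{2r}(z)$. Row $u$ is thus determined by the profile of $u$ on this set.

Split $U_z$ into at most $\nu$ classes $U_{z,i}$ of equal rows. On each class, the ones of $Z^{(z)}$ form a rectangle $U_{z,i}\times V_{z,i}$ with $V_{z,i}\subseteq U_z$. Writing $x_S$ for the restriction of $x$ to $S$, two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}|x^\top(M_r\odot X)y|&\le\|X\|\sum_z\sum_i\|x_{U_{z,i}}\|\,\|y_{U_z}\|\\&\le\sqrt\nu\,\|X\|\sum_z\|x_{U_z}\|\,\|y_{U_z}\|\le\omega\sqrt\nu\,\|X\|\,\|x\|\,\|y\|.\qquad∎\end{aligned}$$

*Proof of Theorem 3.* We count profiles through intersections with balls, in the spirit of Joret & Rambaud (2023). Let $G\in\mathcal M_h$ and $|S|\le\omega$. Attach a pendant path of length $r$ to each $w\in S$, which creates no $K_h$ minor. The ball of radius $r$ around $u$ contains exactly $(r+1-\mathrm{dist}(u,w))^+$ of the $r+1$ nodes of this path. Its intersection with these paths thus determines the profile of $u$.

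By Remark 4, we may take $\nu=((r+1)\omega+1)^{h-1}$. By Remark 3, $\omega=O_h(r^{h-1})$. Lemma 4 gives $\Lambda_r(G)=O_h(r^{(h-1)(h+2)/2})$, and (4) gives the upper bound.

For the lower bound, take a cycle of length $n>2r$. Its masked support is a symmetric circulant matrix of bandwidth $r$. It therefore equals $p_n(N)$, where $p_n$ has degree at most $r$ and Chebyshev coefficients bounded by $2\|\varphi\|_\infty$. Along a subsequence, $p_n$ tends to a polynomial $p$. The eigenvalues of the cycles become dense in $[-1,1]$, so the error tends to $\|\varphi-p\|_\infty\ge E_r(\varphi)$. ∎

### A.4. Theorem 4

**Lemma 5.** *Every graph of minimum degree at least $2k$ has a subgraph $H$ with $\Lambda_1(H)\ge\sqrt k/12$.*

*Proof.* A maximum cut gives a bipartite subgraph of minimum degree at least $k$, with sides $|U|\ge|V|$. Keep exactly $k$ edges at each node of $U$, and call the result $H_0$. Write $\sim$ for adjacency in $H_0$, and $\delta_v$ for the degree of $v\in V$ in $H_0$.

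Form $H$ by keeping each edge of $H_0$ independently with probability $1/2$. Let $d_u$ and $d_v$ be its degrees, and let $\Gamma$ be its biadjacency matrix, with columns $\alpha_v\in\{0,1\}^U$. Isolated nodes are omitted from every expression that divides by their degree. Put $B=D_U^{-1/2}\Gamma D_V^{-1/2}$.

The filter $\varphi(t)=2\sqrt k\,t/(1+kt^2)$ satisfies $\|\varphi\|_\infty\le1$. The $U\times V$ block of $\varphi(N_H)$ is $X=2\sqrt k\,B(I+kB^\top B)^{-1}$. For the vectors $x_u=d_u^{-1/2}$ and $y_v=d_v^{1/2}$,
$$x^\top(\Gamma\odot X)y=\sum_vd_v(B^\top X)_{vv}=\frac2{\sqrt k}\sum_vd_v\Big(1-\big[(I+kB^\top B)^{-1}\big]_{vv}\Big).$$
Since $d_u\le k$, we have $I+kB^\top B\succeq D_V^{-1/2}(D_V+\Gamma^\top\Gamma)D_V^{-1/2}$. The Schur complement and Woodbury formulas then give
$$\big[(I+kB^\top B)^{-1}\big]_{vv}\le\frac{d_v}{d_v+s_v},\qquad s_v=\alpha_v^\top Q_v\alpha_v,\qquad Q_v=\Big(I+\sum_{w\ne v}\frac{\alpha_w\alpha_w^\top}{d_w}\Big)^{-1}.$$
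As $0\le s_v\le d_v$, we obtain
$$\Lambda_1(H)\,\|x\|\,\|y\|\ \ge\ k^{-1/2}\sum_vs_v,\tag{5}$$
where both sides are read as 0 if $H$ has no edge.

The vector $\alpha_v$ is independent of the positive definite matrix $Q_v$. Its coordinates $u\sim v$ are independent with variance $1/4$. Hence $\mathbb Es_v\ge\frac14\sum_{u\sim v}\mathbb E(Q_v)_{uu}$.

By symmetry, $\mathbb E[(\alpha_w)_u/d_w]\le1/\delta_w$ for $u\sim w$. Put $\eta_u=\sum_{w\sim u}1/\delta_w$, so that $\sum_u\eta_u\le|V|\le|U|$. Using $(Q_v)_{uu}\ge1/(Q_v^{-1})_{uu}$ and Jensen's inequality twice,
$$\mathbb E\sum_vs_v\ \ge\ \frac k4\sum_u\frac1{1+\eta_u}\ \ge\ \frac{k|U|}8.$$
Finally, $\mathbb E\|y\|^2=k|U|/2$ and $\mathbb E\|x\|^2\le\sum_u\mathbb E\frac2{d_u+1}\le4|U|/k$. Thus $\mathbb E[\|x\|\|y\|]\le\sqrt2\,|U|$. Taking expectations in (5), some outcome has $\Lambda_1(H)\ge\sqrt k/(8\sqrt2)\ge\sqrt k/12$. ∎

The next lemma uses the classical relation between subdivisions and the Chebyshev polynomials $T_\ell$ (compare von Below, 1985).

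**Lemma 6.** *If $G$ is obtained from $H$ by replacing every edge by a path of length $\ell$, then $\Lambda_\ell(G)\ge\Lambda_1(H)$.*

*Proof.* Fix $u\in V(H)$. For $0\le i\le\ell$, let $\pi_i$ be the uniform law on the nodes at position $i$ along the paths leaving $u$. With $P_G=D^{-1}A$, we have $\pi_1=\pi_0P_G$ and $\pi_{i+1}=2\pi_iP_G-\pi_{i-1}$ for $1\le i<\ell$. Hence row $u$ of $T_\ell(P_G)$ is $\pi_\ell$, the uniform law on the neighbors of $u$ in $H$.

The nodes of $H$ keep their degrees in $G$. So the symmetric matrix $T_\ell(N_G)$ is block-diagonal, with block $N_H$ on $V(H)$. For any filter $\psi$, the corresponding block of $(\psi\circ T_\ell)(N_G)$ is $\psi(N_H)$, and that of $M_\ell(G)$ is $M_1(H)$. Since $\|\psi\circ T_\ell\|_\infty=\|\psi\|_\infty$, the lemma follows. ∎

*Proof of Theorem 4.* Suppose that $\mathcal C$ has bounded expansion. By Remark 2(a), $\omega=\mathrm{wcol}_{2r}$ is bounded on $\mathcal C$. Lemma 4 with $\nu=(r+2)^\omega$ bounds $\Lambda_r$, and (4) bounds the error.

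Suppose now that $\mathcal C$ does not have bounded expansion, so that Remark 2(b) fails for some length bound. In each of the resulting subdivisions, keep only the paths of the most frequent length. One length $\ell$ occurs with unbounded average degree. Every graph has a subgraph whose minimum degree is at least half its average degree. Since $\mathcal C$ is closed under subgraphs, it therefore contains subdivisions, with all paths of length $\ell$, of graphs of arbitrarily large minimum degree and of all their subgraphs.

By Lemmas 5 and 6, $\Lambda_\ell$ is unbounded on $\mathcal C$. Apply the uniform boundedness principle to the linear maps $\varphi\mapsto M_\ell\odot\varphi(N_G)$ on $C[-1,1]$, for $G\in\mathcal C$. It gives a single filter $\varphi$ with $\varepsilon_\ell(\varphi,\mathcal C)=\infty$. ∎
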